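# Strong Convergence of a Projected Gradient Method via Invariant Balls

Claude

*Autonomous unpublished manuscript*

Fan and Yao proved that a projected gradient method with a viscosity step converges strongly in Hilbert space. Their theorem concerns a solvable convex problem with $L$-Lipschitz gradient, a step size in $(0,2/L)$, a strongly monotone viscosity term, and parameters that tend to zero and have infinite sum. We give a short proof under the same hypotheses. Once the parameter is small, the iteration maps any prescribed ball about the selected minimizer, taken within the constraint set, into itself. The iteration also contracts distances, so every orbit approaches that ball.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. This paper concerns the problem

$$\min_{x\in C} f(x), \tag{1.1}$$

where $f$ is convex and has an $L$-Lipschitz gradient on $C$. The solution set $S$ is assumed to be nonempty.

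The basic method for (1.1), studied by Levitin and Polyak [1], iterates the mapping

$$T=P_C(I-\gamma\nabla f),\qquad 0<\gamma<2/L, \tag{1.2}$$

where $P_C$ is the metric projection. In infinite dimensions its orbits need not converge in norm, and Xu [2] gave modifications that do. Fan and Yao [3] then considered

$$x_{n+1}=P_C\bigl(I+\theta_n(\sigma A-B)\bigr)Tx_n,\qquad n\ge0, \tag{1.3}$$

a projected form of Yamada's hybrid steepest descent method [4]. Here $A$ is a $\rho$-contraction, $B$ is a self-adjoint bounded linear operator that is strongly positive with coefficient $\alpha$, and $\sigma>0$ satisfies $\sigma\rho<\alpha$. They showed that $\{x_n\}$ converges strongly to a specified point $p\in S$ whenever $\theta_n\to0$ and $\sum\theta_n=\infty$.

Their proof has four stages. It bounds the iterates, obtains $x_n-Tx_n\to0$ from Suzuki's lemma [5], identifies weak cluster points by demiclosedness, and applies Xu's lemma on real sequences [6]. For iterations of this type, Suzuki's lemma can be avoided by working along selected indices, as in Maingé [7] and Aoyama and Toyoda [8]. The selection can also be built into a single lemma on real sequences, as in He and Yang [9] and, in finite dimensions, Barros et al. [10]. Another option is to reduce the problem to Halpern's iteration, following Suzuki [11] and Aoyama and Kimura [12]. The proofs known to us along these lines retain the four stages, with the second and third sometimes carried out on subsequences.

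We replace the four stages by one property of a single step: *for every $r>0$, a step with sufficiently small parameter maps $\{x\in C:\|x-p\|\le r\}$ into itself.* This takes two direct estimates. An orbit started at $p$ at a late time therefore stays within $r$ of $p$, and its distance from $x_n$ is bounded by a product that tends to zero. The argument extracts no subsequence and needs no prior bound on the iterates, no asymptotic regularity, no demiclosedness principle, and no lemma on real sequences. The only results quoted are the textbook facts in Proposition 2.1.

Several ingredients have precedents. The invariance of *large* balls is the usual boundedness estimate [3, (3.3)]. Treating nearly optimal iterates separately from the others is familiar from Yamada and Ogura [13], Cabot [14], and Solodov [15], and the exclusion of late upcrossings in [10, Lemma 3.1] is a sequential relative of our invariance property. Comparisons of two orbits occur in [11, 12]. Our contribution is to base the whole proof on the invariance of *arbitrarily small* balls, which we have not seen done elsewhere.

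## 2. Preliminaries

Throughout, $f:C\to\mathbb R$ is convex and Fréchet differentiable, $\nabla f$ is $L$-Lipschitz on $C$, $S\neq\emptyset$, and $T$ is given by (1.2). Nothing is assumed about $f$ outside $C$. Convexity and integration along a segment give

$$0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2,\qquad x,y\in C. \tag{2.1}$$

A mapping $F:C\to H$ is *$\mu$-strongly monotone*, where $\mu>0$, if

$$\langle Fx-Fy,x-y\rangle\ge\mu\|x-y\|^2,\qquad x,y\in C. \tag{2.2}$$

**Proposition 2.1** (See [16]). *Let $E\subset H$ be nonempty, closed, and convex.*

(i) *A point $z\in E$ equals $P_Ex$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in E$.*

(ii) *For $x,y\in H$, $\|P_Ex-P_Ey\|^2\le\langle x-y,P_Ex-P_Ey\rangle$. In particular, $P_E$ is nonexpansive.*

(iii) *A contraction of $E$ into itself has exactly one fixed point.*

(iv) *If $E$ is bounded, every continuous convex function on $E$ attains its minimum.*

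Weak compactness enters the paper only through (iv).

The set $S$ is closed and convex. Each $p\in S$ satisfies $\langle\nabla f(p),y-p\rangle\ge0$ for $y\in C$, so $Tp=p$ by (i). The next two lemmas are of a standard kind, and we prove them for completeness.

**Lemma 2.2.** *The mapping $T$ is nonexpansive. Moreover, with $c=1-\gamma L/2>0$,*

$$\|Tx-p\|^2+c\gamma\bigl(f(Tx)-f(p)\bigr)\le\|x-p\|^2,\qquad x\in C,\ p\in S. \tag{2.3}$$

*Proof.* Let $x,y\in C$, $a=x-y$, and $b=Tx-Ty$. We first show that

$$\langle\nabla f(x)-\nabla f(y),b\rangle\ge-\frac L4\|a-b\|^2. \tag{2.4}$$

For an integer $m\ge1$, put $h=1/(m+1)$ and

$$u_k=h\bigl(kx+(m-k)y+Ty\bigr),\qquad v_k=u_k+hb,\qquad 0\le k\le m.$$

These are convex combinations of points of $C$. The segments $[u_k,v_{k+1}]$ and $[u_{k+1},v_k]$ have the same midpoint $w_k$, and $u_{k+1}-v_k=h(a-b)$. Applying (2.1) at $w_k$ gives

$$f(u_k)+f(v_{k+1})\ge2f(w_k)\ge f(u_{k+1})+f(v_k)-\frac L4h^2\|a-b\|^2.$$

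Summing over $0\le k<m$ and dividing by $h$, we obtain

$$\frac{f(v_m)-f(u_m)}h-\frac{f(v_0)-f(u_0)}h\ge-\frac L4\|a-b\|^2.$$

As $m\to\infty$, we have $u_m\to x$ and $u_0\to y$. By (2.1) and the continuity of $\nabla f$, the two quotients tend to $\langle\nabla f(x),b\rangle$ and $\langle\nabla f(y),b\rangle$. This proves (2.4).

Proposition 2.1(ii) and (2.4) yield $\|b\|^2\le\langle a,b\rangle+\frac{\gamma L}4\|a-b\|^2$, which is equivalent to

$$\|b\|^2+c\|a-b\|^2\le\|a\|^2. \tag{2.5}$$

Thus $T$ is nonexpansive.

Now put $v=Tx$ and $\Delta=\|x-p\|^2-\|v-p\|^2$. Taking $y=p$ in (2.5) gives $c\|x-v\|^2\le\Delta$. By (2.1), Proposition 2.1(i), and $\gamma L<2$,

$$\begin{aligned}
\gamma\bigl(f(v)-f(p)\bigr)&\le\gamma\langle\nabla f(x),v-p\rangle+\frac{\gamma L}2\|x-v\|^2\\
&\le\langle x-v,v-p\rangle+\|x-v\|^2=\frac{\Delta+\|x-v\|^2}2\le\frac\Delta c.
\end{aligned}$$

This is (2.3). □

*Remark 2.3.* If the hypotheses on $f$ hold on $H$, then (2.4) is immediate from the Baillon–Haddad theorem [17], which says that $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge L^{-1}\|\nabla f(x)-\nabla f(y)\|^2$. That theorem is used without proof in [3]. It extends to open convex sets [18, 19], but not to every closed convex set: take $f(s,t)=st$ and $C=\mathbb R\times\{0\}$. The subdivision above serves only to cover arbitrary $C$. A subdivision of a segment also appears in [19]. The last display of the proof is the usual proximal gradient computation; compare [20, Theorem 10.16].

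**Lemma 2.4** (See [4, 12]). *Let $F:C\to H$ be $\mu$-strongly monotone and $\ell$-Lipschitz, with $\ell>0$, and put $t_0=\min\{\mu/\ell^2,\,1/(2\mu)\}$. Then*

$$\|(I-tF)x-(I-tF)y\|^2\le(1-\mu t)\|x-y\|^2,\qquad x,y\in C,\ 0\le t\le t_0, \tag{2.6}$$

*and there is exactly one $p\in S$ such that*

$$\langle Fp,x-p\rangle\ge0,\qquad x\in S. \tag{2.7}$$

*Proof.* Expanding the square bounds the left side of (2.6) by $(1-2\mu t+\ell^2t^2)\|x-y\|^2$, and $\ell^2t\le\mu$. Hence (2.6) holds, and $P_S(I-t_0F)$ is a contraction of $S$ into itself. By Proposition 2.1(i), its fixed points are the solutions of (2.7). By Proposition 2.1(iii), there is exactly one. □

## 3. Main Results

We keep the assumptions on $C$, $f$, and $S$ from Section 2. In addition, $A:C\to H$ is a $\rho$-contraction, $\sigma>0$, and $B$ is a self-adjoint bounded linear operator on $H$ with $\langle Bx,x\rangle\ge\alpha\|x\|^2$ for all $x\in H$, where $\alpha>0$.

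*Algorithm 3.1* (See [3]). Choose $x_0\in C$ and $\{\theta_n\}\subset[0,1]$, and set

$$x_{n+1}=P_C\bigl(I+\theta_n(\sigma A-B)\bigr)P_C(I-\gamma\nabla f)x_n,\qquad n\ge0. \tag{3.1}$$

*Remark 3.2.* With the notation

$$F=B-\sigma A,\qquad W_t=P_C(I-tF)T,$$

the algorithm reads $x_{n+1}=W_{\theta_n}x_n$. The mapping $F$ is Lipschitz. If $\sigma\rho<\alpha$, the Cauchy–Schwarz inequality shows that it is strongly monotone with $\mu=\alpha-\sigma\rho$.

**Theorem 3.3** (Fan and Yao [3, Theorem 3.3]). *In the above setting, with $S\ne\emptyset$ and $\nabla f$ $L$-Lipschitz on $C$, suppose that $0<\gamma<2/L$, $\sigma\rho<\alpha$, $\theta_n\to0$, and $\sum_{n=0}^\infty\theta_n=\infty$. Then the sequence (3.1) converges strongly to the unique $p\in S$ satisfying*

$$\langle\sigma Ap-Bp,x-p\rangle\le0,\qquad x\in S. \tag{3.2}$$

Inequality (3.2) is (2.7), so Lemma 2.4 gives the existence and uniqueness of $p$, as well as the constant $t_0$. The convergence rests on the following property.

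**Proposition 3.4.** *Let $0<\gamma<2/L$ and $\sigma\rho<\alpha$, and let $p\in S$ solve (3.2). For each $r>0$ there is $\tau\in(0,t_0]$ such that the set $K=\{x\in C:\|x-p\|\le r\}$ satisfies*

$$W_t(K)\subset K,\qquad 0\le t\le\tau.$$

*Proof.* Since $F$ is Lipschitz, there is $M>0$ with $\|Fv\|\le M$ on $K$. Consider the cap

$$D=\bigl\{v\in K:\langle Fp,v-p\rangle\le-\mu r^2/2\bigr\}.$$

It is bounded, closed, and convex, and by (2.7) it does not meet $S$. By Proposition 2.1(iv), or trivially if $D$ is empty, there is $\delta\in(0,r^2)$ such that

$$c\gamma\bigl(f(v)-f(p)\bigr)\ge\delta,\qquad v\in D. \tag{3.3}$$

Let $x\in K$, $v=Tx$, and $0\le t\le t_0$. Then $v\in K$ by (2.3), and $\|W_tx-p\|\le\|v-p-tFv\|$ because $P_C$ is nonexpansive and fixes $p$.

If $v\in D$, then (2.3) and (3.3) give

$$\|W_tx-p\|\le\|v-p\|+tM\le\sqrt{r^2-\delta}+tM. \tag{3.4}$$

If $v\notin D$, then (2.2) and $2\mu t\le1$ give

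$$\begin{aligned}
\|W_tx-p\|^2&\le(1-2\mu t)\|v-p\|^2-2t\langle Fp,v-p\rangle+t^2M^2\\
&\le r^2-t\,(\mu r^2-tM^2).
\end{aligned} \tag{3.5}$$

In both cases $W_tx\in K$, provided that

$$t\le\tau:=\min\left\{t_0,\ \frac{r-\sqrt{r^2-\delta}}{M},\ \frac{\mu r^2}{M^2}\right\}.\qquad\square$$

### The Proof of Theorem 3.3

Fix $r>0$ and take $K$ and $\tau$ from Proposition 3.4. Since $\theta_n\to0$, there is $N$ with $\theta_n\le\tau$ for $n\ge N$. Start a second orbit at time $N$ by setting $z_N=p$ and $z_{n+1}=W_{\theta_n}z_n$. By Proposition 3.4, it stays in $K$.

As $P_C$ and $T$ are nonexpansive, (2.6) gives

$$\|x_{n+1}-z_{n+1}\|^2\le(1-\mu\theta_n)\|x_n-z_n\|^2,\qquad n\ge N.$$

Using $1-s\le e^{-s}$ and $\|z_n-p\|\le r$, we obtain

$$\|x_n-p\|\le r+\|x_N-p\|\exp\left(-\frac\mu2\sum_{k=N}^{n-1}\theta_k\right),\qquad n\ge N. \tag{3.6}$$

The last term tends to zero because $\sum\theta_k=\infty$. Since $r>0$ was arbitrary, $x_n\to p$ in norm. □

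The proof uses only that $F$ is Lipschitz and strongly monotone on $C$. In particular, the self-adjointness of $B$ is not needed.

The choice $A=0$, $B=I$ recovers the second result of [3].

*Algorithm 3.5* (See [3]). Choose $x_0\in C$ and $\{\theta_n\}\subset[0,1]$, and set

$$x_{n+1}=P_C\bigl((1-\theta_n)P_C(x_n-\gamma\nabla f(x_n))\bigr),\qquad n\ge0. \tag{3.7}$$

**Theorem 3.6** (Fan and Yao [3, Theorem 3.6]). *Let $f$ be convex with $L$-Lipschitz gradient on $C$, and let $S\ne\emptyset$. If $0<\gamma<2/L$, $\theta_n\to0$, and $\sum_{n=0}^\infty\theta_n=\infty$, then the sequence (3.7) converges strongly to the element of $S$ of least norm.*

*Proof.* Apply Theorem 3.3 with $A=0$, $B=I$, $\rho=0$, and $\alpha=\sigma=1$. The limit $p\in S$ satisfies $\langle0-p,x-p\rangle\le0$ for all $x\in S$. Hence $p=P_S0$ by Proposition 2.1(i). □

## References

[1] E. S. Levitin and B. T. Polyak, "Constrained minimization methods," *USSR Computational Mathematics and Mathematical Physics*, vol. 6, pp. 1–50, 1966.

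[2] H. K. Xu, "Averaged mappings and the gradient-projection algorithm," *Journal of Optimization Theory and Applications*, vol. 150, pp. 360–378, 2011.

[3] S. Fan and Y. Yao, "Strong convergence of a projected gradient method," *Journal of Applied Mathematics*, vol. 2012, Article ID 410137, 2012.

[4] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, Amsterdam, 2001.

[5] T. Suzuki, "Strong convergence theorems for infinite families of nonexpansive mappings in general Banach spaces," *Fixed Point Theory and Applications*, no. 1, pp. 103–123, 2005.

[6] H. K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

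[7] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

[8] K. Aoyama and M. Toyoda, "Approximation of common fixed points of strongly nonexpansive sequences in a Banach space," arXiv:1804.10757, 2018.

[9] S. He and C. Yang, "Solving the variational inequality problem defined on intersection of finite level sets," *Abstract and Applied Analysis*, vol. 2013, Article ID 942315, 2013.

[10] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, "New operator designs for Halpern iterations with explicit rates under Hölder error bounds," arXiv:2601.14451, 2026.

[11] T. Suzuki, "Moudafi's viscosity approximations with Meir–Keeler contractions," *Journal of Mathematical Analysis and Applications*, vol. 325, pp. 342–352, 2007.

[12] K. Aoyama and Y. Kimura, "A note on the hybrid steepest descent methods," arXiv:1101.0881, 2011.

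[13] I. Yamada and N. Ogura, "Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings," *Numerical Functional Analysis and Optimization*, vol. 25, pp. 619–655, 2004.

[14] A. Cabot, "Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization," *SIAM Journal on Optimization*, vol. 15, pp. 555–572, 2005.

[15] M. Solodov, "An explicit descent method for bilevel convex optimization," *Journal of Convex Analysis*, vol. 14, pp. 227–237, 2007.

[16] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[17] J.-B. Baillon and G. Haddad, "Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones," *Israel Journal of Mathematics*, vol. 26, pp. 137–150, 1977.

[18] P. Pérez-Aros and E. Vilches, "An enhanced Baillon–Haddad theorem for convex functions on convex sets," arXiv:1904.04885, 2019.

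[19] D. Wachsmuth and G. Wachsmuth, "A simple proof of the Baillon–Haddad theorem on open subsets of Hilbert spaces," arXiv:2204.00282, 2022.

[20] A. Beck, *First-Order Methods in Optimization*, SIAM, Philadelphia, 2017.
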